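# Analysis of Symmetry Breaking in Contrastive Learning with Fewer Dimensions than Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning embeds $N$ pairs of views in the unit sphere of $\mathbb R^d$. For $d\ge N$, Lee, Chang and Sohn (2024) showed that a one-parameter family, the double-Constant Embedding Model (CCEM), contains a minimizer of every convex monotone pairwise loss, including the sigmoid loss of SigLIP. In this family the two views are mirror images, so the similarity matrix is symmetric. We show that this description fails when $d<N$. First, for $N\ge5$ and every $2\le d<N$, we construct a convex monotone loss with no symmetric minimizer. Second, we prove that removing a single dimension, from $d=N$ to $d=N-1$, raises the number of parameters needed to cover all such losses from one to exactly $N^2-2$. Third, we show that the sigmoid loss itself breaks the symmetry whenever $d$ and $N/d$ are superpolylogarithmic in $N$. In an explicit temperature window, every global minimizer is *sheared*: its similarity matrix is not symmetric and its two views are not congruent. We determine the limiting size of both effects.

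## 1 Introduction

Contrastive learning (CL) trains two encoders so that the embeddings $u_i,v_i$ of two views of one object are similar, while $u_i$ and $v_j$ are dissimilar for $i\ne j$. CLIP (Radford et al., 2021) does this with the InfoNCE loss, and SigLIP (Zhai et al., 2023) with a sum of sigmoid losses over pairs. Both losses treat the two views equally. One might therefore expect that, at the optimum, image $i$ is as similar to caption $j$ as image $j$ is to caption $i$.

Lee et al. (2024) proved a strong form of this for $d\ge N$. For every convex monotone pairwise loss, an optimum is obtained from a regular simplex by moving the two views in opposite directions along one unused axis. Only the size of the move depends on the loss. Their experiments with $d=N/2$ found similar alignment behavior, which raises the question of how much of this structure survives for $d<N$.

When $d<N$, the axis that separates the views has to be taken from the axes that distinguish the objects. We show that the optimum can use one axis for both purposes. This adds a term of the form $\eta_j-\eta_i$ to the similarity $u_i\cdot v_j$, although nothing in the loss distinguishes $i$ from $j$.

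**Our Contributions**

- For $N\ge 5$ and $d\ge2$, all strictly convex monotone pairwise losses have a symmetric optimal similarity matrix if and only if $d\ge N$ (Theorem 1).
- For $d=N-1$, the smallest model containing an optimum of every such loss has exactly $N^2-2$ parameters (Theorem 2). The set of *all* matrices of rank $N-1$ has only one more, so CCEM has no useful analogue in this dimension.
- For the sigmoid loss, we identify a sheared phase in which every global minimizer breaks the symmetry. The asymmetry follows the semicircle $2\sqrt{s(1-s)}$ in a rescaled temperature $s$ (Theorem 3). This covers $d=\lfloor N^\gamma\rfloor$ for every $0<\gamma<1$.

## 2 Related Works

**Geometry of Optimal Embeddings.** For $d\ge N-1$, softmax losses are minimized by an aligned simplex (Lu and Steinerberger, 2022). Lee et al. (2025) prove the same for pairwise losses that satisfy a slope condition. When that condition is reversed, their analysis needs $d\ge N$, and Theorem 2 concerns the remaining case $d=N-1$. In smaller dimensions, Jiang et al. (2024) and Alcala et al. (2026) establish alignment in several regimes for the hardmax limit of the softmax loss. Bangachev et al. (2025) characterize the embeddings whose sigmoid loss tends to zero when temperature and bias are trained. That class permits asymmetry but does not force it, since it contains every aligned family of distinct points. To our knowledge, no earlier result forces an asymmetric similarity matrix at all global minimizers in this setting.

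**Modality Gap and Consistency.** Trained models separate the two modalities (Liang et al., 2022). Chowers et al. (2026) derive, under assumptions on the training, a common gap vector orthogonal to both modalities, as in CCEM. The sheared phase has an approximately common gap vector, but both modalities keep a positive fraction of their variance along it. CyCLIP (Goel et al., 2022) adds penalties for asymmetric cross-modal similarities and for unequal within-modality similarities. Theorem 3 shows that both discrepancies can occur at the exact optimum with noiseless data.

**Energy Minimization on Spheres.** Cohn and Kumar (2007) study configurations that are optimal for a whole class of potentials. Cohn and Kumar (2009) design potentials with prescribed ground states, using either wells or convex functions. Ballinger et al. (2009) define a local parameter count by varying the potential. Theorem 2 borrows both the wells and this count. Our proofs also use the standard optimality argument for rank-deficient factorizations (Journée et al., 2010) and moment bounds in the style of Welch (1974) and Yudin (1993).

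## 3 Problem Setup

### 3.1 Backgrounds

An embedding is a pair $U=[u_1,\dots,u_N]$, $V=[v_1,\dots,v_N]$ of matrices with unit columns in $\mathbb R^d$. Its similarity matrix is $M=U^\top V$. It is *aligned* if $U=V$. We consider losses
$$\mathcal L(U,V)=\sum_i l_{\rm p}(M_{ii})+\sum_{i\ne j}l_{\rm n}(M_{ij}).$$
Such a loss is *admissible* if $l_{\rm p},l_{\rm n}$ are strictly convex $C^1$ functions on $[-1,1]$ with $l_{\rm p}'<0<l_{\rm n}'$. Minimizers are always global. With $\phi(y)=\log(1+e^y)$, the sigmoid loss
$$\mathcal L^{\rm sig}=\frac1N\sum_i\phi(b-tM_{ii})+\frac1N\sum_{i\ne j}\phi(tM_{ij}-b)$$
is admissible for every temperature $t>0$ and bias $b$.

A simplex equiangular tight frame (ETF) consists of $N$ unit vectors $w_i$ with pairwise inner products $-1/(N-1)$. The CCEM consists of the embeddings
$$u_i=\frac{(w_i,\delta)}{\sqrt{1+\delta^2}},\qquad v_i=\frac{(w_i,-\delta)}{\sqrt{1+\delta^2}},\qquad \delta\in[0,\infty].$$

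**Proposition 1** (Theorem 1 of Lee et al., 2024). *If $d\ge N$, every admissible loss has a minimizer in the CCEM.*

We write $m_i=(u_i+v_i)/2$, $z_i=(u_i-v_i)/2$ and $a_i=|z_i|^2$. Then $m_i\perp z_i$, $|m_i|^2=1-a_i$ and $M_{ii}=1-2a_i$. The symmetric and antisymmetric parts of $M$ are
$$S_{ij}=m_i\cdot m_j-z_i\cdot z_j,\qquad A_{ij}=z_i\cdot m_j-m_i\cdot z_j .$$
In particular, $\sum_{i,j}M_{ij}=|\sum_i m_i|^2-|\sum_i z_i|^2$.

Let $\mathcal W(U,V)$ be the linear space of $N\times N$ matrices $W$ such that $VW^\top=U\Lambda$ and $UW=V\Lambda'$ for some diagonal $\Lambda,\Lambda'$. By Lagrange multipliers, it contains the gradient $(\partial\mathcal L/\partial M_{ij})$ at any minimizer. Computing $UWV^\top$ in two ways gives
$$U\Lambda U^\top=V\Lambda'V^\top. \tag{1}$$

### 3.2 Skeleton of This Paper

Sec. 4 introduces sheared embeddings and uses them to show that Proposition 1 does not extend below $d=N$. Sec. 5 treats the sigmoid loss. Deferred proofs are in Appendix A.

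## 4 Sheared Embeddings

**Definition 1** (Shear). Let $w_1,\dots,w_N$ be unit vectors and let $|e|\le1$. The *shear of $w$ along $e$* is the embedding with
$$z_i=e-(e\cdot w_i)w_i,\qquad m_i=\sqrt{1-|z_i|^2}\,w_i .$$

Direct expansion gives
$$S_{ij}=w_i\cdot w_j+O(|e|^2),\qquad A_{ij}=(1+w_i\cdot w_j)(e\cdot w_j-e\cdot w_i)+O(|e|^3). \tag{2}$$

**Example 1.** Let $w$ be a simplex ETF. If $d\ge N$, we can choose $e$ orthogonal to every $w_i$, and the shear is the CCEM with $|e|^2=\delta^2/(1+\delta^2)$. If $d=N-1$, there is no such direction, and every small nonzero shear has $M\ne M^\top$ when $N\ge3$.

### 4.1 Symmetry Is Guaranteed Only When $d\ge N$

**Theorem 1.** *Let $N\ge5$ and $2\le d\le N-1$. There is an admissible loss, with $l_{\rm p}$ and $l_{\rm n}$ quadratic, such that every minimizer has $M\ne M^\top$.*

We use the loss
$$\mathcal L_{\kappa,\Gamma}=\sum_{i,j}(M_{ij}+\kappa M_{ij}^2)+\frac94\sum_i a_i+\Gamma\sum_i a_i^2,$$
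which is admissible for $0<\kappa<1/16$ and $\Gamma\ge0$. On aligned embeddings it does not depend on $\Gamma$.

**Lemma 1.** *Let $\kappa>0$ be small enough in terms of $N$, and let $(w,w)$ minimize $\mathcal L_{\kappa,\Gamma}$ among aligned embeddings. Then $|\sum_iw_i|\le\sqrt\kappa N$, the $w_i$ span $\mathbb R^d$, and $(w,w)$ does not minimize $\mathcal L_{\kappa,\Gamma}$ among all embeddings, for any $\Gamma$.*

*Proof.* See Appendix A.1. ∎

**Proof of Theorem 1.** Fix $\kappa$ as in Lemma 1 with $\sqrt\kappa N+2\kappa N<1$. Suppose there are minimizers with $M=M^\top$ along a sequence $\Gamma\to\infty$. Then $a_i\to0$, and a subsequence converges to an optimal aligned embedding $(w,w)$. By Lemma 1, $U$ and $V$ eventually have rank $d$.

Since $U^\top V=V^\top U$, they have the same row space, and $V=TU$ with $T$ symmetric. Moreover $T\to I$, so $T$ is eventually positive definite.

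The gradient $W$ is symmetric because $M$ is. Hence the multipliers in (1) satisfy
$$\Lambda_{ii}=\Lambda'_{ii}=\sum_jW_{ij}M_{ij}=u_i\cdot\sum_jv_j+2\kappa\sum_jM_{ij}^2-\Big(\frac98+\Gamma a_i\Big)M_{ii}.$$
This is negative for large $\Gamma$. So $Q=-U\Lambda U^\top$ is positive definite, and (1) reads $TQT=Q$. Thus $(Q^{1/2}TQ^{1/2})^2=Q^2$, and uniqueness of the positive square root gives $T=I$. The minimizer is aligned, contradicting Lemma 1. ∎

### 4.2 One Missing Dimension Requires $N^2-2$ Parameters

Theorem 1 leaves open whether a few extra parameters could repair the CCEM. We now rule this out.

**Definition 2.** A set of $N\times N$ matrices is a *universal model* for $(N,d)$ if, for every admissible loss, it contains the similarity matrix of at least one minimizer. Let $P(N,d)$ be the infimum of the Hausdorff dimensions of universal models.

A model given by countably many locally Lipschitz formulas in $k$ real parameters has dimension at most $k$. Proposition 1 gives $P(N,d)\le1$ for $d\ge N$.

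**Theorem 2.** *For every $N\ge5$, $P(N,N-1)=N^2-2$.*

The first step is a quadratic loss for which the simplex is globally optimal, but whose Hessian vanishes on all shears. For the rest of this section, let $d=N-1$ and
$$c=-\frac1{N-1},\qquad \mu=N(1+c),\qquad \lambda=\mu\Big(1-\frac1{2(N-1)}\Big).$$
Since $\lambda>3$, the following loss is admissible:
$$\mathcal L_0=\sum_{i,j}M_{ij}+\frac14\sum_{i\ne j}(M_{ij}-c)^2+\lambda\sum_ia_i+12N\sum_ia_i^2 .$$

**Lemma 2.** *For any embedding in $\mathbb R^{N-1}$, put $Z=\sum_iz_i$, $\alpha=\sum_ia_i$ and*
$$Q_0=\sum_{i\ne j}(S_{ij}-c)^2,\quad Q_1=\sum_i\Big|z_i-\frac{Z-(Z\cdot m_i)m_i}{\mu}\Big|^2,\quad Q_2=\sum_{i,j}\Big(A_{ij}-\frac{Z\cdot(m_j-m_i)}N\Big)^2 .$$
*Then $\mathcal L_0\ge\alpha^2+Q_0/8+\lambda Q_1+Q_2/4$.*

*Proof.* See Appendix A.2. ∎

Because of this degeneracy, wells too shallow to destroy convexity can select a shear whose similarities are all distinct.

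**Lemma 3.** *There is an admissible loss $\mathcal L_1$, given by rational functions with positive second derivatives, and there are open intervals $I_{ij}$, with the following properties.*

1. *The closures of the $I_{ij}$ with $i\ne j$ are pairwise disjoint, and so are those of the $I_{ii}$.*
2. *After relabeling the pairs and possibly exchanging $U$ and $V$, every minimizer of $\mathcal L_1$ lies in*
$$\Omega=\{(U,V): M_{ij}\in I_{ij}\text{ for all }i,j,\ \dim\mathcal W(U,V)\le2\}.$$

*Proof.* See Appendix A.3. ∎

We use the following standard facts on semialgebraic sets (Bochnak et al., 1998). They are closed under first-order definitions, and their dimension equals their Hausdorff dimension. The boundary of a semialgebraic subset of a $k$-dimensional semialgebraic manifold has dimension less than $k$. A semialgebraic map whose fibers have dimension at most $k$ lowers dimension by at most $k$.

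**Proof of Theorem 2.** *Lower bound.* Choose piecewise polynomial $C^2$ functions $\chi_{ij}$ with $\chi_{ij}(x)=x$ on $I_{ij}$ and $\chi_{ij}=0$ on the other intervals of the same type, diagonal or off-diagonal. For $\tau\in\mathbb R^{N\times N}$, obtain $\mathcal L^\tau$ from $\mathcal L_1$ by adding $\sum_i\tau_{ii}\chi_{ii}$ to $l_{\rm p}$ and $\sum_{i\ne j}\tau_{ij}\chi_{ij}$ to $l_{\rm n}$. On $\Omega$,
$$\mathcal L^\tau=\mathcal L_1+\langle\tau,M\rangle .$$

The set $\Omega$ is open, since $\mathcal W(U,V)$ is the kernel of a linear map depending continuously on $(U,V)$. Hence, for $\tau$ in a small open ball, $\mathcal L^\tau$ is admissible and, by compactness, its minimizers still lie in $\Omega$ up to relabeling and exchange.

On this ball, $\min\mathcal L^\tau$ is an infimum of affine functions of $\tau$. It is therefore concave and differentiable almost everywhere. The matrix $M$ of any minimizer in $\Omega$ is a supergradient. So on a semialgebraic set of $\tau$ of full measure, all minimizers in $\Omega$ have the same matrix $M(\tau)$, and $\tau\mapsto M(\tau)$ is semialgebraic.

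Fix such a $\tau$ and a minimizer $(U,V)\in\Omega$. If $M(\tau')=M(\tau)$, then $(U,V)$ also minimizes $\mathcal L^{\tau'}$. Subtracting the two gradients gives $\tau'-\tau\in\mathcal W(U,V)$. Thus the fibers of $\tau\mapsto M(\tau)$ have dimension at most $2$, and its image has dimension at least $N^2-2$.

A universal model contains each $M(\tau)$ up to relabeling and transposition. Finitely many isometric copies of the model therefore cover this image.

*Upper bound.* The set $\mathcal M$ of all similarity matrices is semialgebraic, and its elements have rank at most $N-1$. Matrices of rank at most $N-2$ form a set of dimension $N^2-4$. Those of rank $N-1$ form a manifold of dimension $N^2-1$, in which the boundary of $\mathcal M$ has dimension at most $N^2-2$.

It remains to exclude a minimizer in the relative interior. There the gradient $W$ would be normal to the manifold, and hence of rank at most one. This is impossible because $W_{11}W_{23}<0<W_{13}W_{21}$. ∎

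## 5 Sheared Embeddings Learned by Sigmoid Loss

The losses of Sec. 4 were designed to break the symmetry. We now show that the sigmoid loss breaks it too. As in Theorem 2 of Lee et al. (2024), we take $t=b$. For $d\ge N$, that theorem places the onset of misalignment at $t=\frac{N-1}N\log(N-3)$, and the optimum is a mirror pair on both sides of it. Below, $\|\cdot\|$ is the operator norm.

**Theorem 3** (Sheared phase). *Let $N\to\infty$, and suppose that $d$ and $N/d$ both grow faster than every power of $\log N$. Fix $s\in\mathbb R$, set*
$$t=b=\log N+\frac{\log^2N}{2d}-s\,\frac{\log N}d,$$
*and let $(U,V)$ be any minimizer of $\mathcal L^{\rm sig}$. For $s\ge0$, put $X_s=\max\{1-s,0\}$ and $Y_s=\min\{s,(1+s)/2\}$.*

*(a) If $s<0$, then $U=V$ for all large $N$.*

*(b) If $s\ge0$, then $\frac d{4N}\sum_i|u_i-v_i|^2\to Y_s$, and*
$$\frac dN\|M-M^\top\|\to2\sqrt{X_sY_s},\qquad \frac dN\|U^\top U-V^\top V\|\to2\sqrt{X_sY_s}.$$

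*(c) If $s>0$, let $e$ be the unit vector along $\sum_i(u_i-v_i)$. The families $(\sqrt d\,e\cdot u_i)_i$ and $(\sqrt d\,e\cdot v_i)_i$ have means tending to $\sqrt{Y_s}$ and $-\sqrt{Y_s}$, and variances tending to $X_s$.*

*Proof.* See Appendix A.4. ∎

| Range | Phase | Scaled squared gap | Scaled asymmetry |
|---|---|---|---|
| $s<0$ | exactly aligned | $0$ | $0$ |
| $0<s<1$ | sheared | $s$ | $2\sqrt{s(1-s)}$ |
| $s>1$ | mirrored to leading order | $(1+s)/2$ | $0$ |

**Corollary 1.** *For $0<s<1$ and large $N$, no minimizer of $\mathcal L^{\rm sig}$ has a symmetric similarity matrix, and for no minimizer does an orthogonal map send every $u_i$ to $v_i$. In particular, replacing the simplex in the CCEM by any other configuration never gives a minimizer.*

**Remark 1.** In the sheared phase $X_s+Y_s=1$, so each view keeps the isotropic second moment $1/d$ along the gap direction. The gap opens by converting variance into mean. The views become mirror images only when that variance is used up, at $s=1$.

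**Remark 2.** The window has width $(\log N)/d$, and the entries of $M-M^\top$ have root mean square of order $1/d$. Spectrally, however, the effect is of leading order. The nuclear norm of $M$ lies between $\operatorname{tr}M$ and $N$, so its $d$ largest singular values average $(1+o(1))N/d$. At $s=1/2$, $\|M-M^\top\|$ has this same size.

## 6 Conclusion

This paper examined how far the one-parameter description of optimal contrastive embeddings extends. For convex monotone losses, the condition $d\ge N$ is sharp: symmetry can fail in every dimension $2\le d<N$, and at $d=N-1$ a universal model needs $N^2-2$ parameters. The mechanism is a shear along a direction that also encodes the objects, and it produces a separate phase of the sigmoid loss. We have not determined $P(N,d)$ for $d\le N-2$. Theorem 3 also leaves open the cases where $d$ is proportional to $N$ or polylogarithmic in $N$.

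## A Proofs

### A.1 Proof of Lemma 1

Let $G$ be the Gram matrix of $w$. The aligned loss is $|\sum_iw_i|^2+\kappa\|G\|_F^2$. Comparison with a planar regular $N$-gon gives $|\sum_iw_i|^2\le\kappa N^2$.

Suppose a unit vector $e$ is orthogonal to every $w_i$. Put $W_{ij}=1+2\kappa G_{ij}$, and let $\Lambda$ be diagonal with $\Lambda_{ii}=\sum_jW_{ij}G_{ij}$. Replacing $w_i$ by $\sqrt{1-\varepsilon^2y_i^2}\,w_i+\varepsilon y_ie$ changes the loss by $\varepsilon^2y^\top(W-\Lambda)y+O(\varepsilon^4)$. Hence $W-\Lambda\succeq0$. Also $\langle W-\Lambda,G\rangle=0$, so every $G'\succeq0$ with unit diagonal satisfies
$$\langle W,G'-G\rangle=\langle W-\Lambda,G'\rangle\ge0 .$$
Thus $G$ is the unique minimizer of a strictly convex, permutation-invariant function over all such $G'$. Its off-diagonal entries are therefore equal. They differ from $1$ by the first paragraph, so $\operatorname{rank}G\ge N-1\ge d$. This contradicts the existence of $e$.

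Finally, choose a unit vector $e$ with $\sum_i(e\cdot w_i)^2\le N/d$, and put $n=N-\sum_i(e\cdot w_i)^2\ge5/2$. The shear along $\varepsilon e$ has $\sum_ia_i=\varepsilon^2n$ and $|\sum_iz_i|\ge\varepsilon n$. It changes $|\sum_im_i|^2$ by $O_N(\sqrt\kappa\,\varepsilon^2+\varepsilon^4)$. By (2), it changes $\|M\|_F^2=\|S\|_F^2+\|A\|_F^2$ by $O_N(\varepsilon^2)$. The change in the loss is therefore at most
$$\varepsilon^2\Big(\frac94n-n^2+O_N(\sqrt\kappa)\Big)+O_{N,\Gamma}(\varepsilon^4).$$
Since $n^2-\frac94n\ge\frac58$, this is negative for small $\kappa$ and then small $\varepsilon$. ∎

### A.2 Proof of Lemma 2

Put $g=|\sum_im_i|$, $\theta=\sum_i(Z\cdot m_i)^2$ and $r=\sqrt{Q_0}+\alpha$. The Gram matrix of the $m_i$ is within Frobenius distance $r$ of that of a simplex ETF. Its largest $N-1$ eigenvalues are thus at least $\frac N{N-1}-r$. Since $d=N-1$, these are *all* the eigenvalues of $\sum_im_im_i^\top$, and so
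$$\theta\ge\Big(\frac N{N-1}-r\Big)|Z|^2 .$$

It follows that $\sum_i|Z-(Z\cdot m_i)m_i|^2\le N|Z|^2-\theta\le(\mu+r)|Z|^2$. Expanding $Q_1$ and using $z_i\perp m_i$ gives
$$Q_1\le\alpha-\frac{|Z|^2}\mu+\frac{r|Z|^2}{\mu^2}.$$

Next, $\sum_iA_{ij}=Z\cdot m_j-z_j\cdot\sum_im_i$ and $|Z|\le\sum_j|z_j|\le\sqrt{N\alpha}$. Hence the matrix $A'_{ij}=Z\cdot(m_j-m_i)/N$ satisfies $\langle A,A'\rangle\ge2\theta/N-2\alpha g$ and $\|A'\|_F^2\le2\theta/N$. Therefore
$$Q_2\le\|A\|_F^2-\frac{2|Z|^2}{N-1}+\frac{2r|Z|^2}N+4\alpha g .$$

We have $\frac\lambda\mu+\frac1{2(N-1)}=1$ and $\frac{N\lambda}{\mu^2}+\frac12\le2$. Together with $|Z|^2\le N\alpha$, these give
$$\lambda Q_1+\tfrac14Q_2\le\lambda\alpha+\tfrac14\|A\|_F^2-|Z|^2+2r\alpha+\alpha g .$$
On the other hand,
$$\mathcal L_0\ge g^2-|Z|^2+\tfrac14Q_0+\tfrac14\|A\|_F^2+\lambda\alpha+12\alpha^2 .$$
Subtracting,
$$\mathcal L_0-\lambda Q_1-\tfrac14Q_2\ge g^2-\alpha g+\tfrac14Q_0-2\alpha\sqrt{Q_0}+10\alpha^2 .$$
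The lemma follows from $g^2-\alpha g\ge-\alpha^2/4$ and $2\alpha\sqrt{Q_0}\le Q_0/8+8\alpha^2$. ∎

### A.3 Proof of Lemma 3

Constants in this proof depend on $N$.

**The loss.** Let $\eta_i=(N+1)^i-\frac1N\sum_{p=1}^N(N+1)^p$ and $D=\{\eta_j-\eta_i:i\ne j\}$. We use the following fact:

$(\ast)$ The powers of $N+1$ satisfy no nontrivial integer relation with all coefficients in $[-N,N]$.

By $(\ast)$, $D$ consists of $N(N-1)$ distinct nonzero integers, and the numbers $|\eta_i|$ are distinct.

Put $p(x)=\prod_{k\in D}(x-k)$ and $h=c_0\,p^2/(1+p^2)$, where $c_0>0$ is so small that $|h'|,|h''|\le1/8$. The function $h(x)$ is bounded above and below by positive multiples of $\min\{\operatorname{dist}(x,D)^2,1\}$. For $0<\varepsilon<1$, define
$$\mathcal L_1=\mathcal L_0+\varepsilon^2\sum_{i\ne j}h\Big(\frac{M_{ij}-c}\varepsilon\Big).$$
This loss has $l_{\rm n}',l_{\rm n}''\ge3/8$ and is admissible. We show that every sufficiently small $\varepsilon$ works.

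**A trial embedding.** Take a simplex ETF $w$ and the vector $e$ with $(1+c)\,e\cdot w_i=\eta_i$ for all $i$. The shear along $\varepsilon e$ has $Z=\varepsilon\mu e$ and $\alpha=|Z|^2/\mu$. By (2), $A_{ij}=\varepsilon(\eta_j-\eta_i)+O(\varepsilon^3)$, so $\|A\|_F^2=2|Z|^2/(N-1)+O(\varepsilon^4)$. Thus
$$\lambda\alpha+\tfrac14\|A\|_F^2-|Z|^2=O(\varepsilon^4).$$
The quantities $\sum_im_i$, $a_i$ and $S_{ij}-c$ (for $i\ne j$) are $O(\varepsilon^2)$, and each argument of $h$ is within $O(\varepsilon)$ of $D$. Hence $\min\mathcal L_1=O(\varepsilon^4)$.

**Off-diagonal entries.** By Lemma 2, every minimizer has $\alpha^2,Q_0,Q_1,Q_2=O(\varepsilon^4)$, and each value of $h$ in the sum is $O(\varepsilon^2)$. Put $\eta_i'=Z\cdot m_i/(N\varepsilon)$. Then there are $k_{ij}\in D$ with
$$\frac{M_{ij}-c}\varepsilon=\eta_j'-\eta_i'+O(\varepsilon)=k_{ij}+O(\varepsilon)\qquad(i\ne j).$$
As these are integers, $k_{1l}-k_{1j}=k_{jl}\in D$ for distinct $j,l\ge2$ and small $\varepsilon$.

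Write $k_{1j}=\eta_{q_j}-\eta_{p_j}$. By $(\ast)$, any two of the pairs $(p_j,q_j)$ agree in exactly one coordinate. So all $N-1$ pairs agree in the same coordinate, and the other coordinate runs through the remaining indices. Exchanging $U$ and $V$ negates $\eta'$. After relabeling and possibly exchanging, we therefore have
$$M_{ij}=c+\varepsilon(\eta_j-\eta_i)+O(\varepsilon^2)\qquad(i\ne j).$$
Take $I_{ij}$ to be the interval of radius $\varepsilon/3$ about $c+\varepsilon(\eta_j-\eta_i)$.

**Diagonal entries.** Consider any sequence of minimizers normalized in this way, with $\varepsilon\to0$. Along a subsequence, $m_i\to w_i$ for a simplex ETF $w$, and $Z/(\mu\varepsilon)$ converges to a vector $e$. The numbers $(1+c)\,e\cdot w_i$ have the same differences as the $\eta_i$, and both families sum to zero, so they are equal. The bound on $Q_1$ gives
$$z_i/\varepsilon\to e-(e\cdot w_i)w_i,\qquad a_i/\varepsilon^2\to|e|^2-\eta_i^2/(1+c)^2 .$$
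The limits of $a_i/\varepsilon^2$ are distinct. They do not depend on the subsequence, since $\eta$ determines $|e|$. This provides the intervals $I_{ii}$ for small $\varepsilon$.

**The space $\mathcal W(U,V)$.** For small $\varepsilon$, both $U$ and $V$ have rank $N-1$. Hence the linear map $W\mapsto(\Lambda,\Lambda')$ on $\mathcal W(U,V)$ has a one-dimensional kernel. By (1), it suffices to show that the $2N$ matrices $u_iu_i^\top$, $v_iv_i^\top$ span a space of dimension at least $2N-1$.

Along a subsequence as above,
$$\frac{u_iu_i^\top+v_iv_i^\top}2\to w_iw_i^\top,\qquad\frac{u_iu_i^\top-v_iv_i^\top}{2\varepsilon}\to ew_i^\top+w_ie^\top-2(e\cdot w_i)w_iw_i^\top .$$
Rank is lower semicontinuous, so it suffices to check the limiting span. Suppose that
$$\sum_i\beta_iw_iw_i^\top+ey^\top+ye^\top=0,\qquad y=\sum_i\gamma_iw_i .$$
Evaluate this bilinear form at $(w_k-w_l,\,w_p-w_q)$ for four distinct indices. The first sum vanishes. Hence the slopes $\sigma_{kl}=y\cdot(w_k-w_l)/(\eta_k-\eta_l)$ satisfy $\sigma_{kl}=-\sigma_{pq}$.

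Following the odd cycle $12,34,51,23,45,12$ gives $\sigma_{12}=0$, and likewise all slopes vanish. So $y=0$, which means that the $\gamma_i$ are equal. Then $\beta=0$, because the $w_iw_i^\top$ have the positive definite Gram matrix $(1-c^2)I+c^2\mathbf 1\mathbf 1^\top$. There is only one linear relation, as required. ∎

### A.4 Proof of Theorem 3

We compare a minimizer with the best aligned embedding, whose loss we never need to compute exactly. To leading order, the difference is $t^2/(2d^2)$ times
$$F(X,Y)=(1-X)_+^2+2Y(X+Y-1-s),$$
where $Y$ is the scaled squared gap and $X$ is the scaled variance along it.

**Notation.** The symbol $\tilde O$ hides a fixed power of $t$. The letter $\nu$ denotes a quantity, varying from place to place, that is $O(t^{-k})$ for every $k$, uniformly in the indices. By assumption, $d/N$ and all negative powers of $d$ are of this kind. In particular, $\tilde O(1/N)=\nu/d$.

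We write $\mathbb E_i$ for the average over $i$, $\mathbb E_j$ for the average over $j\ne i$ with $i$ fixed, and $\mathbb E=\mathbb E_i\mathbb E_j$. A bar also denotes an average over $i$. For unit vectors $w_i$, put $\rho=\rho_{ij}=w_i\cdot w_j$.

With $f(x)=(N-1)\phi(t(x-1))$, the loss is
$$\mathcal L=\mathbb E_i\phi(2ta_i)+\mathbb Ef(M_{ij}),\qquad\phi(2ta)=\log2+ta+\log\cosh(ta).$$
Put $r=(N-1)e^{-t}$ and $R=re^{t^2/(2d)}$. The choice of $t$ gives
$$r=1+\tilde O(1/d),\qquad R=1+st/d+\nu/d .$$
For a uniform unit vector $e$, a fixed unit vector $w$ and $x\in\mathbb R$, the mean of $\exp(x\,e\cdot w)$ is at most $\exp(x^2/(2d))$. So the mean of $f(e\cdot w)$ is at most $R$. Choosing the $w_i$ at random shows that $E^\star:=\min_w\mathbb Ef(\rho)\le R$.

Let $T_n$ be the Taylor polynomial of $\exp$ of degree $n$, and put $B_n(x)=e^{tx}-T_n(tx)$. For $n\in\{1,3\}$, $B_n$ is convex and nonnegative, and $x^{n+1}=O(B_n(x))$ on $[-1,1]$. For $k\in\{0,1,2\}$ and $|x|\le1$,
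$$\tfrac18B_n(x)-\tilde O(1/N)\le t^{-k}f^{(k)}(x)-rT_n(tx)\le2B_n(x)+\tilde O(1/N). \tag{3}$$
Indeed, the ratio $t^{-k}f^{(k)}(x)/(re^{tx})$ lies in $[1/4,1]$ and equals $1-O(e^{tx}/N)$. The second fact gives (3) when $e^{tx}\le t^4$. The first gives it otherwise, because then $T_n(tx)=o(e^{tx})$.

We also use two elementary expansions. Since $|f'''|\le tf''$,
$$f(x+h)=f(x)+f'(x)h+\tfrac{1+\nu}2f''(x)h^2\qquad\text{when }h=\nu. \tag{4}$$
For $|x|\le 1$ and $t|h|\le1$,
$$B_1(x+h)=e^{th}B_1(x)+B_1(h)+tx(e^{th}-1)=\tilde O(B_1(x)+h^2). \tag{5}$$

**Step 1: rough estimates.** Call $w$ *regular* if
$$|\bar w|^2+\mathbb EB_1(\rho)=\tilde O(1/d),\qquad\max_i\mathbb E_jB_1(\rho)=\nu .$$
Let $(U,V)$ minimize $\mathcal L$, either among all embeddings or among aligned ones. We claim that $\max_ia_i=\tilde O(d^{-1/2})$ and that $w_i=m_i/|m_i|$ is regular.

We have $\mathcal L\le\log2+R$ and $\log\cosh(ta)\ge a^2/3$. By (3) with $n=1$,
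$$t\bar a+\tfrac13\mathbb E_ia_i^2+rt(|\bar m|^2-|\bar z|^2)+\tfrac18\mathbb EB_1(M_{ij})\le\tilde O(1/d).$$
Since $|\bar z|^2\le\bar a$, each of $\mathbb E_ia_i^2$, $|\bar m|^2$ and $\mathbb EB_1(M_{ij})$ is $\tilde O(1/d)$. Hence $|\bar z|^2=\tilde O(d^{-1/2})$.

Replacing the $i$th pair by $(e,e)$, with $e$ uniform, cannot lower the loss. So
$$\phi(2ta_i)+\mathbb E_j[f(M_{ij})+f(M_{ji})]\le\log2+2R .$$
Apply (3) again, using $\mathbb E_jS_{ij}=m_i\cdot\bar m-z_i\cdot\bar z+O(1/N)$:
$$ta_i-2rt|z_i||\bar z|+\tfrac18\mathbb E_j[B_1(M_{ij})+B_1(M_{ji})]\le\tilde O(d^{-1/2}).$$
As $2r|z_i||\bar z|\le a_i/2+2r^2|\bar z|^2$, both $a_i$ and the last average are $\tilde O(d^{-1/2})$.

Finally, $\rho_{ij}-S_{ij}$ and $\bar w-\bar m$ are $O(\max_i a_i)$, and $2B_1(S_{ij})\le B_1(M_{ij})+B_1(M_{ji})$. The claim follows from (5).

**Step 2: regular configurations.** Let $w$ be regular, and put $C=\mathbb E_iw_iw_i^\top$. Then $\|C\|^2\le\mathbb E\rho^2+1/N$, so $\|C\|=\nu$. By (3), for $k=1,2$ and every $i$,
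$$\mathbb E_j|f^{(k)}(\rho)-t^k|=\nu,\qquad\mathbb E_jf^{(k)}(\rho)|\rho|=\nu. \tag{6}$$

Define $K_i=\mathbb E_jf'(\rho)(1+\rho)$. Again by (3),
$$K_i=t+rt(t+1)\,w_i\cdot\bar w+\tilde O\big(\mathbb E_jB_1(\rho)+1/d\big).$$
Regularity and $\mathbb E_i(w_i\cdot\bar w)^2\le\|C\||\bar w|^2$ give
$$\bar K=t+\tilde O(1/d),\qquad\max_i|K_i-\bar K|=\nu,\qquad\mathbb E_i(K_i-\bar K)^2=\nu/d. \tag{7}$$

Suppose in addition that $\mathbb Ef(\rho)\le R+\nu/d$. Up to errors $O(1/N)$, we have $\mathbb E\rho=|\bar w|^2$, $\mathbb E\rho^2=\|C\|_F^2\ge1/d$ and $\mathbb E\rho^3=\|\mathbb E_iw_i^{\otimes3}\|_F^2\ge0$. Insert these into (3) with $n=3$ and $k=0$, and use $R=r(1+t^2/(2d))+\nu/d$. It follows that
$$|\bar w|^2,\quad\mathbb E\rho,\quad\mathbb E\rho^2-1/d,\quad\mathbb E\rho^3,\quad\mathbb EB_3(\rho),\quad\mathbb E\rho^4$$
are all $\nu/d$. Then (3) with $n=3$ and $k=1$ gives $\mathbb Ef'(\rho)=tR+\nu/d$, and we obtain
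$$|\bar w|^2=\frac\nu d,\qquad\mathbb Ef'(\rho)\rho=\frac{t^2+\nu}d,\qquad\bar K=t+\frac{(1+s)t^2+\nu}d. \tag{8}$$

**Step 3: expansion about the midpoints.** Let $(U,V)$ be a minimizer that is not aligned, and let $w$ be as in Step 1. Put $\zeta_i=z_i-\bar z$, $\sigma^2=\mathbb E_i|\zeta_i|^2$ and $\Delta=S-\rho$. Then
$$\Delta_{ij}=-(1+\rho)\frac{a_i+a_j}2+\frac{|z_i-z_j|^2}2-\rho\,\frac{(|m_i|-|m_j|)^2}2 .$$
The last term is $\nu|z_i-z_j|^2$. Apply (4) with $h=\Delta+A$. Terms linear in $A$ cancel by antisymmetry, leaving
$$\mathcal L(U,V)-\mathcal L(w,w)=\mathbb E_ia_i(t-K_i)+\frac{1+\nu}2\Big[\mathbb Ef'(\rho)|z_i-z_j|^2+t^2\mathbb E_ia_i^2+\mathbb Ef''(\rho)(\Delta^2+A^2)\Big]. \tag{9}$$

By (6) and $|z_i-z_j|^2\le2|\zeta_i|^2+2|\zeta_j|^2$, the first term in brackets is at least $(2t-\nu)\sigma^2$. By (7) and Cauchy–Schwarz,
$$|\mathbb E_ia_i(K_i-\bar K)|=|\mathbb E_i(2\bar z\cdot\zeta_i+|\zeta_i|^2)(K_i-\bar K)|\le\nu\sigma^2+\nu\bar a/d .$$
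Therefore
$$0\ge\mathcal L(U,V)-\mathcal L(w,w)\ge\tfrac12t\sigma^2+\tfrac14t^2\bar a^2-\tilde O(\bar a/d).$$
This gives
$$\bar a=\tilde O(1/d),\qquad\sigma^2=\tilde O(\bar a/d),\qquad|\bar z|^2=(1-\nu)\bar a>0 .$$
It also gives $\mathcal L(w,w)\le\mathcal L(U,V)+\tilde O(d^{-2})$, so (8) holds for $w$.

Now define
$$e=\bar z/|\bar z|,\qquad y_i=e\cdot w_i,\qquad X=d\,\mathbb E_iy_i^2,\qquad Y=d\bar a .$$
Write $z_i\cdot m_j=|\bar z|y_j+H_{ij}$, where $H_{ij}=(|m_j|-1)|\bar z|y_j+|m_j|\,\zeta_i\cdot w_j$. Then
$$N^{-2}\|H\|_F^2\le\nu\bar aX/d+2\|C\|\sigma^2\le\nu(1+X)\bar a/d. \tag{10}$$

To bound the last term of (9) from below, use the weights $\omega=\min\{f''(\rho),t^2\}$. By (6) and (8),
$$\mathbb E\,\omega\,(y_j-y_i)^2\ge\frac{2t^2}d\big(X-\nu(1+X)\big).$$
Since $A_{ij}=|\bar z|(y_j-y_i)+H_{ij}-H_{ji}$, Cauchy–Schwarz and (10) give
$$\mathbb E\,\omega A^2\ge\frac{2t^2\bar a}d\big(X-\nu(1+X)\big).$$
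Also $\Delta_{ij}=-z_i\cdot z_j+O(|\rho|(a_i+a_j))$, so $\mathbb E|\Delta+\bar a|=\nu\bar a$. Hence
$$\mathbb E\,\omega\Delta^2\ge(\mathbb E\,\omega|\Delta|)^2/t^2\ge(1-\nu)t^2\bar a^2 .$$

Substituting these bounds and (8) into (9) yields
$$0\ge\mathcal L(U,V)-\mathcal L(w,w)\ge\frac{t^2}{d^2}\,Y\big(X+Y-1-s-\nu(1+X)\big). \tag{11}$$
Since $Y>0$, it follows that
$$X+Y\le1+s+\nu. \tag{12}$$

**Step 4: the cost of missing variance.** For the same $w$, we claim that
$$\mathbb Ef(\rho)\ge E^\star+\frac{t^2}{2d^2}\big((1-X)_+^2-\nu\big). \tag{13}$$
We may assume $X<1$. Put $\gamma^2=(1-X)/d$ and $p_i=e-y_iw_i$. With independent uniform signs $\epsilon_i$, define the unit vectors
$$w_i'=\sqrt{1-\gamma^2|p_i|^2}\,w_i+\gamma\epsilon_ip_i .$$
Note that $|p_i|^2=1-y_i^2$ and $p_i\cdot w_j=y_j-\rho y_i$. The increment $w_i'\cdot w_j'-\rho$ is $O(\gamma)$. Up to errors $O\big(\gamma^2|\rho|(y_i^2+y_j^2+\gamma^2)\big)$, its mean is $-\gamma^2\rho$ and its second moment is at most $\gamma^2(y_i^2+y_j^2)+\gamma^4$.

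By (6), those errors contribute $\nu/d^2$ to the average of (4). Using (8),
$$E^\star-\mathbb Ef(\rho)\le-\frac{\gamma^2t^2}d+\frac{t^2}2\Big(\frac{2\gamma^2X}d+\gamma^4\Big)+\frac\nu{d^2}=-\frac{t^2}{2d^2}(1-X)^2+\frac\nu{d^2}.$$
This proves (13). Combining (11)–(13), every minimizer that is not aligned satisfies
$$\mathcal L(U,V)\ge\log2+E^\star+\frac{t^2}{2d^2}\big(F(X,Y)-\nu\big). \tag{14}$$

**Step 5: a matching construction.** In this step, $X\in[0,1]$ and $Y\ge0$ are arbitrary constants. We claim that
$$\min\mathcal L\le\log2+E^\star+\frac{t^2}{2d^2}\big(F(X,Y)+o(1)\big). \tag{15}$$
Let $w$ attain $E^\star$. By Steps 1 and 2, it satisfies (6) and (8). Draw a uniform unit vector $e$ and put $y_i=e\cdot w_i$. Condition on $\max_i|y_i|\le t/\sqrt d$. This event fails with probability at most $2Ne^{-t^2/2}=O(N^{-10})$, so conditioning changes the moments below by $O(N^{-10})$.

Put $\beta=1-X$ and $\gamma=\sqrt{Y/d}$. Let $u_i$ and $v_i$ be the normalizations of
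$$w_i-y_ie+(\sqrt X\,y_i\pm\gamma)e,$$
with the plus sign for $u_i$. Before normalization, the squared norms are $1+n_i^\pm$ and the cross inner products are $\rho_{ij}+D_{ij}$, where
$$n_i^\pm=\gamma^2-\beta y_i^2\pm2\gamma\sqrt X\,y_i,\qquad D_{ij}=-\gamma^2-\beta y_iy_j+\gamma\sqrt X\,(y_j-y_i).$$
These quantities are $\tilde O(1/d)$. For all $i,j$,
$$M_{ij}-\rho=D_{ij}-\tfrac12\rho\,(n_i^++n_j^-)+O(y_i^4+y_j^4+\gamma^4).$$
In particular, $a_i=\gamma^2+O(y_i^4+\gamma^4)$.

For uniform $e$, odd moments vanish, $y_iy_j$ has mean $\rho/d$, and $y_i^2y_j^2$ has mean $(1+2\rho^2)/(d(d+2))$. So the mean and second moment of $M_{ij}-\rho$ are
$$-\frac{(1+\rho)Y}d+O(d^{-2})\qquad\text{and}\qquad\frac{\beta^2+Y^2+2XY+O(|\rho|)+\nu}{d^2}.$$
By (4) and (6), the mean of the loss is
$$\log2+E^\star+\frac Yd(t-\bar K)+\frac{t^2}{2d^2}(\beta^2+2Y^2+2XY)+O(t/d^2).$$
Substituting $\bar K$ from (8) proves (15).

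**Step 6: minimizing $F$.** For $X\le1$,
$$F(X,Y)=(X+Y-1)^2+Y^2-2sY,$$
and for $X\ge1$ we have $F(X,Y)\ge F(1,Y)$.

**[ $s\le0$ case ]** Since $\min\mathcal L\le\log2+E^\star$, (14) shows that a minimizer that is not aligned has $F(X,Y)\le\nu$. If $s<0$, then (12) gives $X<1$ and $F(X,Y)\ge s^2-\nu$. This contradiction proves (a). If $s=0$, then $F\ge Y^2$, so $Y\to0$, while $X$ is bounded by (12).

**[ $s>0$ case ]** On the quadrant $X,Y\ge0$, the function $F$ has the unique minimizer $(X_s,Y_s)$, and its minimum is negative. By (15), no minimizer of $\mathcal L$ is aligned for large $N$. The pair $(X,Y)$ is bounded by (12), so (14) and (15) force $(X,Y)\to(X_s,Y_s)$.

This proves the first limit in (b). The other two are trivial for aligned minimizers when $s=0$. For minimizers that are not aligned,
$$M-M^\top=2|\bar z|(\mathbf 1y^\top-y\mathbf 1^\top)+2(H-H^\top),$$
$$U^\top U-V^\top V=2|\bar z|(\mathbf 1y^\top+y\mathbf 1^\top)+2(H+H^\top).$$
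By (10), $\|H\|=\nu N/d$. By (8), $\bar y=\nu/\sqrt d$, so centering $y$ changes each norm by $\nu N/d$. For centered $y$, both matrices $\mathbf 1y^\top\mp y\mathbf 1^\top$ have norm $\sqrt N\,|y|$. The two displayed matrices therefore have norm $(2\sqrt{XY}+\nu)N/d$, which completes (b).

Finally,
$$e\cdot u_i=|m_i|y_i+|\bar z|+e\cdot\zeta_i,\qquad e\cdot v_i=|m_i|y_i-|\bar z|-e\cdot\zeta_i .$$
Part (c) follows from $|m_i|=1-\nu$, $\sqrt d\,\bar y=\nu$ and $d\sigma^2=\nu$. ∎
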